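\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\BUC}{\mathrm{BUC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The Gaussian Limit for Plateau's Problem]{The Gaussian Limit for Plateau's Problem and Mean Curvature Flow in Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct level set mean curvature flow of every finite codimension on an abstract Wiener space, for bounded uniformly continuous data. We show that it is the limit of the minimal hulls of curved slices of high-dimensional spheres and, in codimension one, of the solutions of Plateau's problem in least gradient form. For nondegenerate $C^2$ data in codimension one, surface integrals over the spherical slices of these solutions converge, in $L^1$ with respect to radius and level, to Gaussian surface integrals over the moving hypersurfaces.
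\end{abstract}

\maketitle

\section{Introduction}

An affine subspace of finite codimension cuts the sphere $S^{N-1}(\sqrt N)$ in a smaller sphere. Peterson and Sengupta \cite{PS} proved that means over these slices tend, as $N\to\infty$, to a Gaussian mean over an affine subspace of an abstract Wiener space. Such a slice bounds a flat disc. A slice cut out by a curved submanifold bounds a minimal surface instead, and the concentric spheres of smaller radius cut this surface in a family of new slices. In this paper we determine the large-$N$ limit of that family. It is mean curvature flow, in the level set sense: the slice at radius $\sqrt{N(1-t)}$ becomes the original submanifold after it has moved for time $t$. In Wiener space this flow has first to be constructed, and one dimension-free estimate gives both the construction and the limit. Earlier work is discussed in subsection \ref{ss:lit}.

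\subsection{Summary description of results}
Let $H$ be a separable Hilbert space with norm $|\cdot|$, and $B$ its completion in a measurable norm $\norm{\cdot}$. Let $Z_1\subset Z_2\subset\cdots$ be subspaces of finite dimensions $N_n$ whose union is dense in $H$. Given a bounded uniformly continuous function $f$ on $B$, let $U_n$ be the function of least gradient on the ball of radius $\sqrt{N_n}$ in $Z_n$ with boundary values $f$. Its level sets solve Plateau's problem for the slices of the sphere by the level sets of $f$. Our main result, Theorem \ref{T:limit}, is that
\begin{equation}\label{E:main}
\lim_{n\to\infty}U_n(x_n)=\M_tf(x)\qquad\text{if $\norm{x_n-x}\to0$ and $|x_n|^2/N_n\to1-t$.}
\end{equation}
Here $\M_t$ is a nonlinear semigroup, constructed in Theorem \ref{T:flow}, which does not depend on the spaces $Z_n$. Its generator is
$$\tfrac12\bigl(\Delta f-\nabla^2f(\nu,\nu)\bigr),\qquad \nu=\nabla f/|\nabla f|,$$
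where $\Delta$ is the Gross Laplacian. Thus every level set moves with speed half its mean curvature. The same results hold in each finite codimension, with minimal hulls in place of area-minimizing hypersurfaces.

The limit rests on a finite-dimensional inequality, Theorem \ref{T:finite}. If $f$ is $1$-Lipschitz for a seminorm on $\R^N$ whose Gaussian mean is $\ell$, then the solution of the elliptic problem and the flow differ by at most $33\ell N^{-1/6}$. No symmetry is assumed, and the estimate holds through singularities. It also confines every stationary varifold with the given boundary, whether minimizing or not.

Theorem \ref{T:means} is the counterpart for these curved slices of the limit formula of \cite{PS}. In codimension one, for $C^2$ data satisfying a nondegeneracy condition of Malliavin type, surface integrals over the slices converge to Gaussian surface integrals, in $L^1$ with respect to radius and level. The monotonicity formula for minimal hypersurfaces then turns into Huisken's monotonicity in Wiener space.

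We do not claim that the exponent $1/6$ is optimal. In codimension at least two the two-sided limit concerns the hull; for a single minimal submanifold we prove only that it lies asymptotically inside the flow.

\subsection{Related literature}\label{ss:lit}
The limit for affine slices was found by Sengupta \cite{Sen} in codimension one and by Peterson and Sengupta \cite{PS} in finite codimension; see also \cite{PS2} and Alam \cite{Alam}. The passage from high-dimensional spheres to function space is the theme of the third part of L\'evy's book \cite{Levy}. L\'evy also discussed minimal surfaces and Plateau's problem there, and observed that in his setting the level surfaces of harmonic functionals are minimal. Corollary \ref{C:Levy} is a quantitative form of this observation. In Wiener space the nonlinear term survives.

Perelman \cite[Section 6]{Per} treated a parabolic equation as a high-dimensional limit of an elliptic one. The closest work of this kind is that of Davey \cite{Davey}, who derived Huisken's formula \cite{Hui} by lifting a given smooth flow to high-dimensional hypersurfaces that need not be minimal. Ilmanen and White \cite{IW} computed that the densities of certain quadratic cones tend to the Gaussian densities of shrinking spheres. New high-dimensional minimizing cones are given by Cui \cite{Cui} and Zhang \cite{Zhang}.

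When $f$ depends on a fixed number of coordinates, symmetry reduces our problem to a weighted Plateau problem much like Ilmanen's elliptic regularization \cite{Ilm}. In that case the qualitative limit is close to his results. For general $f$ there is no such reduction.

Level set flow in finite dimensions is due to Evans and Spruck \cite{ES1} and Chen, Giga and Goto \cite{CGG}, and in higher codimension to Ambrosio and Soner \cite{AS}. Error estimates by doubling of variables appear in Deckelnick \cite{Dec}. Koike \cite{Koike} studied a regularized flow of hypersurfaces in Hilbert space that are invariant under a group with finite-dimensional quotient. We know of no earlier construction of the flow on an abstract Wiener space. Our treatment of hulls uses ideas of White \cite{White} and Harvey and Lawson \cite{HL}. The idea of excluding loss of area by an $L^1$ bound on the mean curvature, used in section \ref{S:means}, comes from Evans and Spruck \cite{ES4}.

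\section{The Gaussian Limit of Minimal Fillings}\label{S:setup}

In this section $Z$ is a Euclidean space of dimension $N$, $G$ is a standard Gaussian vector in $Z$, and $1\le m<N$. A \emph{plane} is a linear subspace $T$ of codimension $m$. We write $P_T$ for the orthogonal projection onto $T$, and $\tr_TX$ for the trace on $T$ of a symmetric form $X$. Bounded uniformly continuous functions form the space $\BUC$. Put
\begin{equation}\label{E:F}
F(p,X)=\tfrac12\min\{\tr_TX:\ T\text{ a plane},\ T\perp p\}.
\end{equation}
This function is lower semicontinuous. Its upper envelope $F^*$ differs from it only at $p=0$, where $F^*(0,X)=\max_{|e|=1}F(e,X)$. The level set equation of codimension $m$ is
\begin{equation}\label{E:pde}
\partial_tu=F(\nabla u,\nabla^2u).
\end{equation}
For $m=1$ the right side is $\frac12|\nabla u|\dv(\nabla u/|\nabla u|)$.

Solutions are understood in the viscosity sense. An upper semicontinuous $u$ is a subsolution if $\partial_t\phi\le F^*(\nabla\phi,\nabla^2\phi)$ at each local maximum of $u-\phi$, for $\phi\in C^2$. A lower semicontinuous $u$ is a supersolution if $\partial_t\phi\ge F(\nabla\phi,\nabla^2\phi)$ at each local minimum. We use these terms also for functions that do not depend on time.

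We take the following facts from \cite[Section 2]{AS}. Uniformly continuous sub- and supersolutions obey the comparison principle. Each $f\in\BUC(Z)$ is the initial value of a unique solution $\M^Z_tf(x)$ in $\BUC(Z\times[0,\infty))$. The maps $\M_t^Z$ form an order-preserving semigroup. They commute with translations, and with $f\mapsto\theta\circ f$ for continuous nondecreasing $\theta$. In particular they are contractions in the supremum norm. If $m=1$ then $\M^Z_t(-f)=-\M^Z_tf$, by uniqueness.

Let $D$ be the closed ball of radius $\sqrt N$ about $0$, let $S$ be its boundary, and set
\begin{equation}\label{E:tau}
\tau(x)=\frac{N-|x|^2}{N-m},\qquad\text{so that}\quad \tfrac12\tr_T\nabla^2\tau=-1\ \text{ for every plane $T$.}
\end{equation}

The \emph{minimal hull} $\widehat K$ of a closed set $K\subset S$ is the smallest closed set that contains $K$ and has the following property: if it contains the boundary of a compact minimal submanifold of codimension $m$, then it contains the submanifold. For $m=N-1$ this is the convex hull. Closed convex sets have the property for every $m$, so $\widehat K\subset D$ and $\widehat K\cap S=K$. The \emph{hull function} of a continuous function $f$ is
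$$U(x)=\inf\{c:\ x\in\widehat{K_c}\},\qquad K_c=S\cap\{f\le c\}.$$
It is bounded on $D$, because $D$ is filled by flat discs.

For $m=1$ there is also the \emph{least gradient function} of $f$. This is the unique continuous function on $D$ that has boundary values $f$ and minimizes total variation \cite{SWZ}. Each of its sets $\{U<c\}$ minimizes perimeter in the open ball \cite{BDG}.

\begin{theorem}\label{T:finite}
Suppose $m\le N/2$. Let $\norm{\cdot}$ be a seminorm on $Z$, and let $f$ be a bounded function with $|f(x)-f(y)|\le\norm{x-y}$. Put $\ell=\E\norm{G}$ and $\epsilon=33\,\ell N^{-1/6}$.
\begin{itemize}
\item[(i)] If $U$ is the hull function of $f$, or if $m=1$ and $U$ is its least gradient function, then
$$\bigl|U(x)-\M^Z_{\tau(x)}f(x)\bigr|\le\epsilon\qquad\text{for all $x\in D$.}$$
\item[(ii)] Let $A$ be the closure of the support of a stationary $(N-m)$-varifold in the open ball. If $f\le c$ on $A\cap S$, then $\M^Z_{\tau(x)}f(x)\le c+\epsilon$ on $A$. If $m=1$ and $f=c$ on $A\cap S$, then $|\M^Z_{\tau(x)}f(x)-c|\le\epsilon$ on $A$.
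\end{itemize}
\end{theorem}

L\'evy identified $\R^N$ with the step functions on $N$ equal subintervals of $(0,1)$. Then $|x|/\sqrt N$ is the $L^2$ norm and $D$ is the unit ball. For data that are Lipschitz in this norm the limit is a linear mean.

\begin{cor}\label{C:Levy}
If $\norm{x}=|x|/\sqrt N$ in Theorem \ref{T:finite}(i), then
$$\bigl|U(x)-\E f\bigl(x+\sqrt{\tau(x)}\,G\bigr)\bigr|\le33N^{-1/6}+\sqrt{2m/N}\qquad\text{for all $x\in D$.}$$
\end{cor}

\section{A Dimension-Free Comparison}\label{S:comp}

Adding a supersolution of the heat equation to a supersolution of (\ref{E:pde}) does not give a supersolution. Where the gradient is small, even a slight addition can turn it through a large angle. Our main tool bounds the resulting error independently of $N$ and $m$.

\subsection{Comparison up to a slowly varying function}
Let $\Omega$ be either $Z$ or $D$. Its parabolic boundary is $(\Omega\times\{0\})\cup(\partial\Omega\times[0,\infty))$.

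\begin{theorem}\label{T:comp}
Let $v_1$ and $-v_2$ be bounded and upper semicontinuous on $\Omega\times[0,\infty)$, with $v_1$ a subsolution and $v_2$ a supersolution in the interior. Suppose one of $v_1,v_2$ is the restriction of a solution $\M^Z_tf$ that is $L$-Lipschitz in $x$ for the Euclidean norm. Let $\psi\ge0$ be smooth and satisfy, on $\Omega\times[0,\infty)$,
\begin{equation}\label{E:psi}
|\nabla\psi|\le\beta,\qquad\partial_t\psi\ge\tfrac12\tr_T\nabla^2\psi\quad\text{for every plane $T$.}
\end{equation}
If $v_1-v_2\le\psi$ on the parabolic boundary, then
$$v_1-v_2\le\psi+5\sqrt{L\beta t}\qquad\text{on $\Omega\times[0,\infty)$.}$$
\end{theorem}

\begin{proof}
We may add $\delta(\sqrt{1+|x|^2}+Nt)$ to $\psi$, replace $\beta$ by $\beta+\delta$, and let $\delta\downarrow0$ at the end. So we assume that $\beta>0$ and that $\psi\to\infty$ at infinity. For the index $i$ of the Lipschitz solution put $\Omega_i=Z$ and $\psi_i=0$. For the other index put $\Omega_i=\Omega$ and $\psi_i=\psi$.

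Fix $\rho>0$, put $\eta=5\beta/\rho$, and let
$$\Phi(w)=-\beta\rho\log\bigl(1-|w|^2/\rho^2\bigr),\qquad|w|<\rho.$$
With $b=|w|/\rho$ we have $|\nabla\Phi|=2\beta b/(1-b^2)$ and
\begin{equation}\label{E:Phi}
0\le\nabla^2\Phi\le\frac{2\beta}{\rho}\,\frac{1+b^2}{(1-b^2)^2}\,I\le\frac{2\beta}{\rho}\Bigl(1+\frac{|\nabla\Phi|^2}{\beta^2}\Bigr)I.
\end{equation}
For $k\ge1$ the function
$$\Gamma_k=(v_1-\psi_1)(x,t)-(v_2+\psi_2)(y,s)-\eta s-\Phi(x-y)-k(t-s)^2$$
attains its maximum over $x\in\Omega_1$, $y\in\Omega_2$, $|x-y|<\rho$ and $t,s\ge0$. We claim that at a maximum $(x,t)$ and $(y,s)$ are not both interior points.

Suppose they are. Put $p=\nabla\Phi(x-y)$, $a=2k(t-s)$, $q_1=\nabla\psi_1(x,t)$ and $q_2=\nabla\psi_2(y,s)$. Apply the theorem on sums \cite[Theorem 3.2]{CIL} in space-time, and keep the spatial blocks of the matrices. This gives a limiting superjet $(a,p,X)$ of $v_1-\psi_1$ and a limiting subjet $(a,p,Y)$ of $v_2+\psi_2+\eta s$. By (\ref{E:Phi}) they can be chosen so that
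\begin{equation}\label{E:XY}
X(\xi',\xi')-Y(\xi,\xi)\le\frac{2.2\,\beta}{\rho}\Bigl(1+\frac{|p|^2}{\beta^2}\Bigr)|\xi'-\xi|^2\qquad\text{for all $\xi,\xi'\in Z$.}
\end{equation}
By the subsolution inequality and (\ref{E:psi}), there is a unit vector $e$ with $p+q_1\in\R e$ such that
\begin{equation}\label{E:sub}
a\le\tfrac12\tr_{T'}X\qquad\text{for every plane $T'\perp e$.}
\end{equation}
By the supersolution inequality and (\ref{E:psi}), there is a plane $T\perp p-q_2$ such that
\begin{equation}\label{E:super}
a\ge\eta+\tfrac12\tr_TY.
\end{equation}

Define $\theta\in[0,\pi/2]$ by $\sin\theta=|P_Te|$. Then
\begin{equation}\label{E:angle}
|p|\sin\theta\le\beta.
\end{equation}
Indeed, if $q_1=0$, the left side is $|P_Tp|=|P_Tq_2|$. If $q_2=0$, then $T\perp p$, so the left side is at most the distance from $p$ to the line $\R e$, which is at most $|q_1|$.

Write $e=\sin\theta\,\xi+\cos\theta\,\omega$ with unit vectors $\xi\in T$ and $\omega\perp T$, and put
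$$\xi'=\cos\theta\,\xi-\sin\theta\,\omega,\qquad T'=(T\cap\xi^\perp)\oplus\R\xi'.$$
Then $T'$ is a plane orthogonal to $e$, and $|\xi'-\xi|^2=2(1-\cos\theta)\le2\sin^2\theta$. The two planes have orthonormal bases that differ in only one vector. By (\ref{E:XY}) the common vectors contribute at most $0$ to $\tr_{T'}X-\tr_TY$. Hence (\ref{E:XY})--(\ref{E:angle}) give
$$\eta\le\frac{2.2\,\beta}{\rho}\Bigl(\sin^2\theta+\frac{|p|^2\sin^2\theta}{\beta^2}\Bigr)\le\frac{4.4\,\beta}{\rho}.$$
This contradicts the choice of $\eta$ and proves the claim.

Now let $k\to\infty$. The maximum points stay bounded and $t-s\to0$. Along a subsequence they tend to points $(x,t)$ and $(y,t)$ with $|x-y|\le\rho$. By the claim, the point at which $\psi$ is evaluated lies on the parabolic boundary. Moving the argument of the Lipschitz solution to that point changes its value by at most $L\rho$. By semicontinuity, $\limsup\max\Gamma_k\le L\rho$ along the subsequence. Evaluating $\Gamma_k$ on the diagonal, we obtain
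$$v_1-v_2-\psi\le L\rho+5\beta t/\rho.$$
The infimum of the right side over $\rho$ is $2\sqrt{5L\beta t}$.
\end{proof}

\subsection{Seminorms}
Let $\norm{\cdot}$ be a seminorm and $\ell=\E\norm{G}$. For a unit vector $e$, Jensen's inequality gives $\ell\ge\E|\la G,e\ra|\,\norm{e}$. Hence
\begin{equation}\label{E:L}
\norm{x}\le\sqrt{\pi/2}\;\ell\,|x|.
\end{equation}
The function $h(x,t)=\E\norm{x+\sqrt t\,G}$ is convex in $x$ and solves $\partial_th=\frac12\Delta h$. Therefore
\begin{equation}\label{E:h}
h\ge\norm{x},\qquad h(0,t)=\ell\sqrt t,\qquad 0\le\tfrac12\tr_T\nabla^2h\le\partial_th\le\frac{\ell}{2\sqrt t}.
\end{equation}

\begin{prop}\label{P:stab}
Let $f$ be bounded and $1$-Lipschitz for $\norm{\cdot}$. Then
\begin{equation}\label{E:mod}
|\M^Z_tf(x)-\M^Z_sf(y)|\le\norm{x-y}+\ell\sqrt{|t-s|}.
\end{equation}
Suppose also that $g\in\BUC(Z)$ and $|f-g|\le a+q$, where $a$ is a constant and $q$ is a seminorm. Then, with $\bar q=\E q(G)$,
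\begin{equation}\label{E:stab}
|\M^Z_tf(x)-\M^Z_tg(x)|\le a+q(x)+\sqrt t\,\bigl(\bar q+7\sqrt{\ell\bar q}\,\bigr).
\end{equation}
\end{prop}

\begin{proof}
The Lipschitz bound is preserved because $\M^Z_t$ is a contraction commuting with translations. By (\ref{E:h}), $h$ is a supersolution and $-h$ is a subsolution. Comparison with $f(x)\pm h(\cdot-x,t)$ gives $|\M^Z_tf(x)-f(x)|\le\ell\sqrt t$, and (\ref{E:mod}) follows from the semigroup property.

For (\ref{E:stab}), apply Theorem \ref{T:comp} to the two solutions, in both orders, with $\psi=a+\E q(x+\sqrt{t+\delta}\,G)$. By (\ref{E:L}) we may take $L=\sqrt{\pi/2}\,\ell$ and $\beta=\sqrt{\pi/2}\,\bar q$. Then let $\delta\downarrow0$.
\end{proof}

\section{Limit of minimal fillings}\label{S:finite}

We keep the hypotheses of Theorem \ref{T:finite}, and write $u(x,t)=\M^Z_tf(x)$.

\subsection{Time-independent sub- and supersolutions}

\begin{prop}\label{P:stat}
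Let $V$ be a bounded function on $D$. If $V$ is upper semicontinuous, is a subsolution in the open ball, and satisfies $V\le f$ on $S$, then $V(x)\le u(x,\tau(x))+\epsilon$. If $V$ is lower semicontinuous, is a supersolution in the open ball, and satisfies $V\ge f$ on $S$, then $V(x)\ge u(x,\tau(x))-\epsilon$.
\end{prop}

\begin{proof}
Let $V$ be a subsolution. Fix an interior point $x$, a number $s>0$, and $K>\ell/(2\sqrt s)$. By (\ref{E:tau}) and (\ref{E:h}), the function $\Psi(y)=h(y-x,s)+K\tau(y)$ has $\tr_T\nabla^2\Psi<0$ for every plane $T$. So $V-\Psi$ attains its maximum at a point $y\in S$, where it is at most $f(y)-\norm{y-x}\le f(x)$. Thus $V(x)\le f(x)+\ell\sqrt s+K\tau(x)$. Taking $s=\tau(x)/2$ and decreasing $K$ gives
\begin{equation}\label{E:bdry}
V\le f+\ell\sqrt{2\tau}\qquad\text{on $D$.}
\end{equation}

Put $\chi(x,t)=t-\tau(x)$. By (\ref{E:bdry}) and (\ref{E:mod}), $V-u\le\ell\sqrt{2|\chi|}$ on the parabolic boundary. On $D$ we have, for every plane $T$,
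$$\partial_t\chi=\tfrac12\tr_T\nabla^2\chi,\qquad|\nabla\chi|\le4/\sqrt N,\qquad\tau\le2.$$
Let $\delta=N^{-1/3}$ and $g(\chi)=\ell\delta^{-1/2}\sqrt{\delta^2+\chi^2}$. Then
$$g\ge\ell\sqrt{2|\chi|},\qquad|g'|\le\ell N^{1/6},\qquad0\le g''\le\ell N^{1/2}.$$
Consequently $\psi=g(\chi)+8\ell N^{-1/2}t$ satisfies (\ref{E:psi}) with $\beta=4\ell N^{-1/3}$. Apply Theorem \ref{T:comp} with $v_1=V$, $v_2=u$ and $L=\sqrt{\pi/2}\,\ell$. At $t=\tau(x)$ it gives
$$V(x)-u(x,\tau(x))\le\ell N^{-1/6}+16\ell N^{-1/2}+16\ell N^{-1/6}\le\epsilon.$$

For a supersolution, the minimum of $V+\Psi$ gives $V\ge f-\ell\sqrt{2\tau}$. We then use the same $\psi$ with $v_1=u$ and $v_2=V$.
\end{proof}

\subsection{Proof of Theorem \ref{T:finite}}
We use two lemmas proved in section \ref{S:lemmas}. Let $A$ be one of the following: the set in part (ii), the hull $\widehat{K_c}$, or the closure of $\{U<c\}$ for the least gradient function $U$. In each case $f\le c$ on $A\cap S$. Let $V$ equal $c$ on $A$, and a constant larger than $c$ and $\sup f$ elsewhere. By Lemma \ref{L:super}, $V$ is a supersolution. Proposition \ref{P:stat} gives
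$$u(x,\tau(x))\le c+\epsilon\qquad\text{for $x\in A$.}$$
This is the first assertion of (ii). Letting $c\downarrow U(x)$ gives $U(x)\ge u(x,\tau(x))-\epsilon$ for both choices of $U$.

When $m=1$ we may replace $f$ by $-f$. This completes (ii), and it completes (i) for the least gradient function. For the hull function, Lemma \ref{L:sub} says that the upper envelope $U^*$ is a subsolution with $U^*\le f$ on $S$. Proposition \ref{P:stat} then gives the remaining inequality. \qed

\subsection{Proof of Corollary \ref{C:Levy}}
Here $\ell\le1$ and $|\nabla f|\le N^{-1/2}$. For $w(x,t)=\E f(x+\sqrt t\,G)$, Gaussian integration by parts gives
$$\bigl|\partial_tw-\tfrac12\tr_T\nabla^2w\bigr|=\frac1{2\sqrt t}\bigl|\E\la\nabla f(x+\sqrt t\,G),P_{T^\perp}G\ra\bigr|\le\frac12\sqrt{\frac m{Nt}}.$$
So $w+\sqrt{mt/N}$ is a supersolution and $w-\sqrt{mt/N}$ is a subsolution. Hence $|u-w|\le\sqrt{mt/N}$, and we take $t=\tau(x)\le2$. \qed

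\section{The flow and the limit in Abstract Wiener Spaces}\label{S:aws}

Let $(H,B,\gamma)$ be an infinite-dimensional abstract Wiener space \cite{Gross,Bog}. We regard $B^*$ as a subspace of $H$. Let $W$ be a random vector with law $\gamma$, and put $\ell=\E\norm{W}$. An \emph{exhaustion} is an increasing sequence of finite-dimensional subspaces $Z_n$ whose union is dense in $H$. We write $N_n=\dim Z_n$ and $P_n=P_{Z_n}$. The ball and the sphere of radius $\sqrt{N_n}$ in $Z_n$ are $D_n$ and $S_n$.

For a finite-dimensional $E\subset H$, the measurable projection $P_EW$ is a standard Gaussian vector in $E$, independent of $W-P_EW$. Put $\varepsilon(E)=\E\norm{W-P_EW}$. By Jensen's inequality,
\begin{equation}\label{E:Jensen}
\E\norm{P_ZW}\le\ell,\qquad\E\norm{P_ZW-P_EW}\le\varepsilon(E)\le\ell\qquad(E\subset Z).
\end{equation}
All moments of $\norm{W}$ are finite. For every exhaustion, $P_nW\to W$ in $B$ almost surely and in $L^1$ \cite[Chapter 3]{Bog}. In particular $\varepsilon(Z_n)\to0$.

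A bounded symmetric bilinear form $Q$ on $B$ is of trace class on $H$. For $0\ne\phi\in B^*$ we can therefore define $F(\phi,Q)$ as in (\ref{E:F}), taking the infimum over closed subspaces $T\perp\phi$ of codimension $m$ in $H$. A \emph{cylinder function} is a function of finitely many elements of $B^*$. If these span $E\subset H$, its \emph{finite-dimensional flow} is the cylinder function obtained by solving (\ref{E:pde}) in $E\oplus\R^m$; see Lemma \ref{L:cyl}.

\begin{theorem}\label{T:flow}
For each $m\ge1$ there is a semigroup $(\M_t)_{t\ge0}$ on $\BUC(B)$ with the following properties.
\begin{itemize}
\item[(i)] For every exhaustion, $\M^{Z_n}_{t_n}f(x_n)\to\M_tf(x)$ whenever $x_n\in Z_n$, $\norm{x_n-x}\to0$ and $t_n\to t$.
\item[(ii)] $\M_t$ preserves order. It commutes with translations of $B$, and with $f\mapsto\theta\circ f$ for continuous nondecreasing $\theta$. If $f$ is $1$-Lipschitz then $\M_tf$ satisfies (\ref{E:mod}).
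\item[(iii)] If $f(x+y)=f(x)+\phi(y)+\frac12Q(y,y)+o(\norm{y}^2)$, with $0\ne\phi\in B^*$ and $Q$ a bounded symmetric form, then
$$\lim_{t\downarrow0}\frac{\M_tf(x)-f(x)}t=F(\phi,Q).$$
\item[(iv)] $\M_t$ is the only contraction of $\BUC(B)$ that agrees with the finite-dimensional flow on cylinder functions and preserves pointwise convergence of uniformly bounded, uniformly Lipschitz sequences.
\end{itemize}
\end{theorem}

We can now state our main result.

\begin{theorem}\label{T:limit}
Let $f\in\BUC(B)$, let $m\ge1$, and let $(Z_n)$ be an exhaustion. Let $U_n$ be the hull function of $f$ on $D_n$; if $m=1$ it may instead be the least gradient function. Suppose $x_n\in D_n$, $\norm{x_n-x}\to0$ and $|x_n|^2/N_n\to1-t$. Then
$$\lim_{n\to\infty}U_n(x_n)=\M_tf(x).$$
Suppose further that $x_n\in A_n$, where $A_n$ is the closure of the support of a stationary varifold of codimension $m$ in the interior of $D_n$. If $f\le c$ on each $A_n\cap S_n$, then $\M_tf(x)\le c$. If $m=1$ and $f=c$ on each $A_n\cap S_n$, then $\M_tf(x)=c$.
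\end{theorem}

The hypothesis on $x_n$ is met by typical points of the concentric spheres. The vector
\begin{equation}\label{E:xi}
\xi_n=\sqrt{N_n}\;P_nW/|P_nW|
\end{equation}
is uniformly distributed on $S_n$, and by the law of large numbers it tends to $W$ almost surely. Hence, almost surely,
\begin{equation}\label{E:Mehler}
U_n(r\xi_n)\to\M_{1-r^2}f(rW)\qquad\text{for all $0\le r\le1$.}
\end{equation}

\subsection{Construction of the flow}
Bounded Lipschitz functions are uniformly dense in $\BUC(B)$, and the maps $\M^Z_t$ are positively homogeneous contractions. It is therefore enough to construct $\M_tf$, and to prove (i) and the semigroup property, for $1$-Lipschitz $f$.

Let $0\neq E\subset Z$ with $\dim Z\ge\dim E+m$. On $Z$ we have $|f-f\circ P_E|\le q$, where $q(x)=\norm{x-P_Ex}$. By (\ref{E:stab}) and (\ref{E:Jensen}),
$$\bigl|\M^Z_tf(x)-\M^Z_t(f\circ P_E)(x)\bigr|\le8\sqrt{t\ell\,\varepsilon(E)}\qquad(x\in E).$$
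By Lemma \ref{L:cyl} the second term on the left does not depend on $Z$. So for two such spaces $Z$ and $Z'$,
\begin{equation}\label{E:Cauchy}
\bigl|\M^Z_tf(x)-\M^{Z'}_tf(x)\bigr|\le16\sqrt{t\ell\,\varepsilon(E)}\qquad(x\in E).
\end{equation}
Taking $E=Z_j$ with $j$ large shows that $\M^{Z_n}_tf(x)$ converges for $x\in\bigcup Z_n$. The limit satisfies (\ref{E:mod}), so it extends continuously to a function $\M_tf$ on $B$. The convergence in (i) follows from the common modulus (\ref{E:mod}).

Let $(Z_n')$ be another exhaustion. By (\ref{E:Cauchy}), the limits for $(Z_n)$ and $(Z_n+Z_n')$ agree on $\bigcup Z_n$, and hence on $B$. The same is true for $(Z_n')$. Thus $\M_t$ does not depend on the exhaustion. The properties in (ii) pass to the limit; for translations we first use vectors in $\bigcup Z_n$, and then density.

From (\ref{E:Cauchy}) and (\ref{E:mod}), for fixed $j$ and large $n$,
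$$\bigl|\M^{Z_n}_sf(x)-\M_sf(x)\bigr|\le16\sqrt{s\ell\,\varepsilon(Z_j)}+2\norm{x-P_jx}\qquad(x\in Z_n).$$
Apply $\M^{Z_n}_t$ to these two functions and use (\ref{E:stab}). Letting $n\to\infty$ and then $j\to\infty$ gives $\M_{t+s}f=\M_t\M_sf$ on $\bigcup Z_n$, and hence on $B$.

\subsection{The generator}
To prove (iii) we may assume that $x=0$ and $f(0)=0$. Let $F_n$ be the operator (\ref{E:F}) on $Z_n$. For a plane $T\subset Z_n$ we have $\tr_TQ=\tr_{Z_n}Q-\tr_{T^\perp}Q$, where the complement $T^\perp$ in $Z_n$ has dimension $m$. A unit vector $e$ can be carried to another one, $e'$, by a rotation at distance $|e-e'|$ from the identity. Therefore
$$|F_n(e,Q)-F_n(e',Q)|\le C_0|e-e'|,$$
with $C_0$ independent of $n$, and the same holds in $H$. Every $m$-dimensional subspace of $H$ is the limit of its projections to $Z_n$. It follows that $a_n=F_n(P_n\phi,Q)$ tends to $F(\phi,Q)$.

Given $\delta>0$, choose $K>0$ so that
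$$|f(y)-\phi(y)-\tfrac12Q(y,y)|\le\delta\norm{y}^2+K\norm{y}^4\qquad\text{for all $y\in B$.}$$
On $Z_n$ put $h_j(y,t)=\E\norm{y+\sqrt t\,P_nW}^j$, and let
$$\psi=\delta h_2+Kh_4+K'th_1,\qquad w^\pm=\phi(y)+\tfrac12Q(y,y)+a_nt\pm(\delta t+\psi).$$
The function $\psi$ is convex in $y$, and $\partial_t\psi=\frac12\Delta\psi+K'h_1$.

Choose $\rho$ small, then $K'=2C_0/\rho$, and then $t_0$ small. For $\norm{y}\le\rho\le1$ and $t\le t_0\le1$ we have $|\nabla w^\pm-P_n\phi|\le C(\rho+\sqrt{t_0}+K't_0)$, with $C$ independent of $n$. So the choices can be made, uniformly for large $n$, to give $\nabla w^\pm\neq0$ and
$$|F_n(\nabla w^\pm,Q)-a_n|<\delta$$
in this region. For $\norm{y}>\rho$ the same difference, with either $F_n$ or $F_n^*$, is at most $2C_0\le K'h_1$.

Thus $w^+$ is a strict supersolution and $w^-$ is a strict subsolution for $0<t\le t_0$. They tend to $\pm\infty$ as $|y|\to\infty$ in $Z_n$, and they enclose $f$ at $t=0$. Hence they enclose $\M^{Z_n}_tf$. Evaluating at $y=0$ and letting $n\to\infty$, we obtain
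$$|\M_tf(0)-tF(\phi,Q)|\le\delta t\bigl(1+\E\norm{W}^2\bigr)+O(t^{3/2}).$$
This proves (iii).

\subsection{Uniqueness}
If a cylinder function is based on $E\subset B^*$, take an exhaustion with $Z_1=E$. Lemma \ref{L:cyl} then shows that $\M_t$ gives its finite-dimensional flow.

Next let $f_k\to f$ pointwise, where the $f_k$ are $1$-Lipschitz and $|f_k|\le K$. The maximum $a_k$ of $|f_k-f|$ on the ball of radius $R$ in $Z_j$ tends to $0$. On $Z_n$, for $n\ge j$,
$$|f_k(x)-f(x)|\le a_k+2\norm{x-P_jx}+2K|P_jx|/R.$$
Apply (\ref{E:stab}), and let $n$, $k$, $R$ and $j$ tend to infinity in that order. This gives $\M_tf_k\to\M_tf$ on $\bigcup Z_n$, and by (ii) on $B$.

Finally, every $1$-Lipschitz $f$ with $|f|\le K$ is such a limit of cylinder functions. Let $(x_i)$ be dense in $B$. Choose a finite set $\Lambda_k$ of unit functionals that norms all the differences $x_i-x_j$ with $i,j\le k$. Then
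$$f_k(x)=\min\Bigl\{K,\ \min_{i\le k}\bigl[f(x_i)+\max_{\phi\in\Lambda_k}|\phi(x-x_i)|\bigr]\Bigr\}$$
is a $1$-Lipschitz cylinder function that agrees with $f$ at $x_1,\dots,x_k$. So the conditions in (iv) determine $\M_t$ on Lipschitz functions, and hence on $\BUC(B)$. Theorem \ref{T:flow} is proved. \qed

\subsection{Proof of Theorem \ref{T:limit}}
Let $g$ be a bounded $K$-Lipschitz function with $|f-g|\le\delta$. The proof of Theorem \ref{T:finite} uses the data only through inequalities on the sphere. We can therefore apply it with $g\pm\delta$ as comparison data, and obtain
$$\bigl|U_n(x_n)-\M^{Z_n}_{\tau(x_n)}g(x_n)\bigr|\le\delta+33K\ell N_n^{-1/6}.$$
Since $\tau(x_n)\to t$, Theorem \ref{T:flow}(i) gives $\limsup|U_n(x_n)-\M_tf(x)|\le2\delta$. The assertions about varifolds follow in the same way from Theorem \ref{T:finite}(ii). \qed

\section{Limit of spherical means}\label{S:means}

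Convergence of functions does not imply convergence of the areas of their level sets, since sheets can collapse onto one another. In this section we show that, for nondegenerate data, no area is lost. We take $m=1$, fix an exhaustion, and let $U_n$ be the least gradient function. We write $N=N_n$, and $\ovs$ for the uniform probability measure on $S_n$.

Assume that $f$ is $C^2$ on $B$, that $f$ and its first two Fr\'echet derivatives are bounded, and that
\begin{equation}\label{E:ND}
\limsup_{n\to\infty}\int_{S_n}\frac{1+\norm{x}}{|P_n\nabla f(x)|}\,d\ovs(x)<\infty.
\end{equation}
For example, these conditions hold for $f=\arctan(\phi+g)$, where $\phi\in B^*$, the function $g$ has the stated smoothness and bounds, and $\phi(e)+\partial_eg\ge1$ for some $e\in Z_1$. Condition (\ref{E:ND}) also holds for a cylinder function based on some $Z_j$ with $|\nabla f|^{-1}\in L^2(\gamma)$. Both claims follow from the Cauchy--Schwarz inequality. One uses that $\E\norm{\xi_n}^2=\E\norm{P_nW}^2$, that $\E\phi(\xi_n)^4$ is bounded, and that the marginals of $\ovs$ on $Z_j$ are eventually bounded by a fixed multiple of the Gaussian measure.

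For $0<r<1$ put
$$V_n(r,x)=U_n(rx)\quad(x\in S_n),\qquad v(r,x)=\M_{1-r^2}f(rx)\quad(x\in B).$$
The set $\{V_n(r,\cdot)=c\}$ is the slice of $\{U_n=c\}$ at radius $r\sqrt N$, dilated to lie on $S_n$. Let $\sigma_{n,r,c}$ be the measure $\mathcal H^{N-2}$ on this set, divided by $\mathcal H^{N-1}(S_n)$. Let $\rho_{r,c}$ be the Gaussian perimeter measure of $\{v(r,\cdot)>c\}$. By the coarea formula in Wiener space \cite{AMMP} it is finite for almost every $c$, and $\int\rho_{r,c}\,dc=|\nabla v(r,\cdot)|\,\gamma$. Finally let $\Theta_n(r,c)$ be the area of $\{U_n=c\}\cap rD_n$, divided by the area of a flat $(N-1)$-disc of radius $r\sqrt N$.

\begin{theorem}\label{T:means}
Under these assumptions, for every bounded continuous function $\varphi$ on $B$,
\begin{equation}\label{E:means}
\int_{S_n}\varphi\,d\sigma_{n,r,c}\longrightarrow\int_B\varphi\,d\rho_{r,c}\qquad\text{in $L^1\bigl((0,1)\times\R,\ dr\,dc\bigr)$.}
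\end{equation}
Also $\Theta_n(r,c)\to\sqrt{2\pi}\,\rho_{r,c}(B)$ in the same space. For almost every $c$, the function $r\mapsto\rho_{r,c}(B)$ agrees almost everywhere with a nondecreasing function.
\end{theorem}

Dividing by the case $\varphi=1$, we see that the normalized means converge in measure on the set where $\rho_{r,c}\ne0$. For $f=\arctan\phi$ the slices are the flat ones of \cite{Sen,PS}. Below, $C$ denotes constants independent of $n$, for large $n$.

\subsection{A calibration with small radial part}

\begin{prop}\label{P:cal}
We have $|\nabla U_n|\le C$. There is a divergence-free vector field $z$ in the interior of $D_n$ with $|z|\le1$ and $\la z,\nabla U_n\ra=|\nabla U_n|$ almost everywhere, such that
\begin{equation}\label{E:L1}
\int_{S_n}|\la z(rx),x\ra|\,d\ovs(x)\le C\qquad\text{for almost every $r\in(0,1)$.}
\end{equation}
\end{prop}

\begin{proof}
In this proof derivatives are taken in $Z_n$. For $1<p<2$ let $u_p$ be the $p$-harmonic function on $D_n$ with boundary values $f$, and put $z_p=|\nabla u_p|^{p-2}\nabla u_p$. We use three known facts: $u_p$ is $C^1$ up to the boundary \cite{Lie}; $z_p\in W^{1,2}_{\rm loc}$ \cite{CM}; and $u_p\to U_n$ locally uniformly as $p\downarrow1$ \cite{Juu}.

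Since $\Delta f=\E\,D^2f(P_nW,P_nW)$, there is a constant $\Lambda>0$, independent of $n$, with $|\Delta f|+\norm{\nabla^2f}_{\rm op}\le\Lambda$. For every unit vector $e$,
$$\pm\bigl(\Delta+(p-2)\partial_e^2\bigr)(f\pm\Lambda\tau)<0.$$
By the comparison principle for viscosity sub- and supersolutions of the $p$-Laplace equation \cite{JLM}, $|u_p-f|\le\Lambda\tau$. Comparing $u_p$ with its translates now gives $|\nabla u_p|\le C$, uniformly in $p$.

On $S_n$ we have $\nabla u_p=\nabla f+\mu(x)x$ with $N|\mu|\le4\Lambda$. Hence $|\la\nabla u_p,x\ra|\le C(1+\norm{x})$ there. At each point, either $|\nabla u_p|\ge|\nabla f|/2$, or $|\nabla f|\le2|\mu|\sqrt N$ and so $|x|\le8\Lambda/|\nabla f|$. In both cases
\begin{equation}\label{E:zb}
|\la z_p(x),x\ra|\le C\,\frac{1+\norm{x}}{|\nabla f(x)|}\qquad(x\in S_n).
\end{equation}

We carry this bound inward. For $x\in S_n$ put $J(r,x)=r^{p-1}\la z_p(rx),x\ra$. It has the sign of $\partial_r[u_p(rx)]$. For $0<\lambda<1$ the function $\tilde u(y)=u_p(\lambda y)$ is $p$-harmonic, with flux $\tilde z(y)=\lambda^{p-1}z_p(\lambda y)$. If $\theta$ is smooth and nondecreasing, then
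$$\dv\bigl[\theta(u_p-\tilde u)(z_p-\tilde z)\bigr]=\theta'(u_p-\tilde u)\,\la z_p-\tilde z,\nabla u_p-\nabla\tilde u\ra\ge0.$$
Integrate over $rD_n$ and let $\theta$ tend to the sign function. This gives
$$\int_{S_n}\sgn\bigl(u_p(rx)-u_p(\lambda rx)\bigr)\,\frac{J(r,x)-J(\lambda r,x)}{(1-\lambda)r}\,d\ovs(x)\ge0.$$
As $\lambda\uparrow1$ the quotient tends to $\partial_rJ$ in $L^1_{\rm loc}((0,1)\times S_n)$. The sign tends to $\sgn J$ where $J\ne0$, and $\partial_rJ=0$ almost everywhere on $\{J=0\}$. So $\int|J(r,x)|\,d\ovs(x)$ has a nonnegative distributional derivative in $r$. It is continuous up to $r=1$, and so it is at most $C$, by (\ref{E:zb}) and (\ref{E:ND}).

Let $z$ be a weak-$*$ limit of $z_p$ along a sequence $p\downarrow1$. Then $|z|\le1$, $\dv z=0$, and (\ref{E:L1}) holds by lower semicontinuity. For a test function $\zeta\ge0$,
$$\int\zeta|\nabla u_p|^p=-\int u_p\la z_p,\nabla\zeta\ra\longrightarrow\int\zeta\la z,\nabla U_n\ra.$$
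The lower limit of the left side is at least $\int\zeta|\nabla U_n|$. Hence $\la z,\nabla U_n\ra=|\nabla U_n|$.
\end{proof}

\subsection{The upper bound for area}
Let $\nabla^S$ be the gradient along $S_n$. A double integral denotes integration over $(0,1)\times S_n$ with respect to $dr\,d\ovs$, or over $(0,1)\times B$ with respect to $dr\,d\gamma$. Call a function \emph{elementary} if it is a smooth function of $r$ and of finitely many elements of $B^*$, bounded together with all its derivatives. We show that
\begin{equation}\label{E:upper}
\limsup_{n\to\infty}\iint|\nabla^SV_n|\le\iint|\nabla v|.
\end{equation}

Let $g$ be elementary, let $\delta>0$, and let $\zeta\in C_c^1(0,1)$ with $0\le\zeta\le1$. Let $w$ be the function $V_n-g$ truncated at $\pm\delta$. We test the equation $\dv z=0$ against $\zeta(r)r^{2-N}w$. In the coordinates $y=rx$ the gradient is $r^{-1}\nabla^S+N^{-1}x\,\partial_r$, and volume is proportional to $r^{N-1}dr\,d\ovs$. Therefore
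$$\iint\zeta\la z,\nabla^Sw\ra=-\iint\frac{\la z,x\ra}N\Bigl[r\zeta\,\partial_rw+\bigl(r\zeta'+(2-N)\zeta\bigr)w\Bigr].$$
Here $|w|\le\delta$ and $|\partial_rw|\le C\sqrt N+\sup|\partial_rg|$. By (\ref{E:L1}), the upper limit of the right side is at most $C\delta$.

Where $|V_n-g|\ge\delta$ we have $\nabla^Sw=0$ almost everywhere. Where $|V_n-g|<\delta$, Proposition \ref{P:cal} gives
$$\la z,\nabla^Sw\ra\ge|\nabla^SV_n|-|\nabla g|-CN^{-1/2}|\la z,x\ra|.$$
We use the bound $|\nabla^SV_n|\le C$ on the first set, and pass to the limit by (\ref{E:xi}) and (\ref{E:Mehler}). The result is
$$\limsup_{n\to\infty}\iint\zeta|\nabla^SV_n|\le\iint|\nabla g|+C\delta+C\,(dr\otimes\gamma)\{|v-g|\ge\delta\},$$
where the integral on the right is over $(0,1)\times B$.

The functions $v(r,\cdot)$ are uniformly Lipschitz, so $v\in L^2((0,1);W^{1,2}(\gamma))$. Elementary functions are dense in this space \cite[Chapter 5]{Bog}. Let $g\to v$, then $\delta\downarrow0$, and then $\zeta\uparrow1$. This proves (\ref{E:upper}).

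\subsection{Proof of Theorem \ref{T:means}}
Let $Y$ be a finite sum of elements of $B^*$ with elementary coefficients. The tangential part of $P_nY$ has divergence on $S_n$ equal to
$$\dv_nY=\tr_{Z_n}\nabla Y-\frac1N\la x,\partial_xY\ra-\frac{N-1}N\la Y,x\ra,$$
where $\partial_x$ is the derivative in the direction $x$. Let $\dv_\gamma Y=\tr\nabla Y-\la Y,x\ra$ be the Gaussian divergence. For $\phi\in B^*$ we have $\E\phi(\xi_n)^2\le|\phi|^2$. It follows that $\dv_nY(\xi_n)\to\dv_\gamma Y(W)$ in $L^1$.

By (\ref{E:Mehler}) and integration by parts,
\begin{equation}\label{E:weak}
\iint\la Y,\nabla^SV_n\ra\longrightarrow\iint\la Y,\nabla v\ra.
\end{equation}
In the same way, for elementary $\varphi=\varphi(x)$,
\begin{equation}\label{E:A}
A_n(r,c):=\int_{\{V_n(r,\cdot)>c\}}\dv_n(\varphi Y)\,d\ovs\longrightarrow A(r,c):=\int_{\{v(r,\cdot)>c\}}\dv_\gamma(\varphi Y)\,d\gamma
\end{equation}
for each $r$ and all but countably many $c$. These functions are uniformly bounded and vanish for $|c|>\sup|f|$. So (\ref{E:A}) holds in $L^1(dr\,dc)$.

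Given $\delta>0$, choose $Y$ with $|Y|\le1$ and $\iint(|\nabla v|-\la Y,\nabla v\ra)<\delta$. One can take $Y=\nabla g/\sqrt{\kappa+|\nabla g|^2}$, with $g$ an elementary function close to $v$ and $\kappa>0$ small. For almost every $(r,c)$, let $\nu$ be the inner unit normal of $\{V_n(r,\cdot)>c\}$. By the divergence theorem,
$$\Bigl|\int\varphi\,d\sigma_{n,r,c}+A_n(r,c)\Bigr|\le\sup|\varphi|\int\bigl(1-\la Y,\nu\ra\bigr)\,d\sigma_{n,r,c}.$$
By the coarea formula, the integral of the right side over $r$ and $c$ is
$$\sup|\varphi|\iint\bigl(|\nabla^SV_n|-\la Y,\nabla^SV_n\ra\bigr).$$
By (\ref{E:upper}) and (\ref{E:weak}), its upper limit is at most $\delta\sup|\varphi|$. The same computation in $B$ bounds the $L^1$ norm of $\int\varphi\,d\rho_{r,c}+A(r,c)$ by $\delta\sup|\varphi|$. Together with (\ref{E:A}), this proves (\ref{E:means}) for elementary $\varphi$.

Replacing a bounded continuous $\varphi$ by an elementary $\varphi'$ changes the two sides of (\ref{E:means}), in $L^1$, by at most $C\,\E|\varphi-\varphi'|(\xi_n)$ and $C\,\E|\varphi-\varphi'|(W)$. The first quantity tends to the second, which can be made arbitrarily small. So (\ref{E:means}) holds in general.

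For almost every $c$, the set $\{U_n=c\}$ agrees up to an $\mathcal H^{N-1}$-null set with an area-minimizing boundary whose unit normal is $z$. Apply the first variation formula to the position vector field. For almost every $r$ it gives
$$\Theta_n(r,c)=\frac{\mathcal H^{N-1}(S^{N-1}(\sqrt N))}{\mathcal H^{N-2}(S^{N-2}(\sqrt N))}\int\sqrt{1-\la z(rx),x\ra^2/N}\;d\sigma_{n,r,c}(x).$$
The ratio tends to $\sqrt{2\pi}$. By the coarea formula and Proposition \ref{P:cal}, replacing the square root by $1$ causes an error of at most $CN^{-1/2}$ in $L^1(dr\,dc)$. This gives the limit of $\Theta_n$.

Finally, $\Theta_n(\cdot,c)$ is nondecreasing by the monotonicity formula for minimal hypersurfaces. The last assertion follows on passing to a subsequence that converges almost everywhere. \qed

\section{Some lemmas on sub- and supersolutions}\label{S:lemmas}

We now prove the three lemmas quoted in sections \ref{S:finite} and \ref{S:aws}.

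\subsection{Minimal sets and hulls}
For varifolds the first lemma is White's maximum principle \cite{White}.

\begin{lemma}\label{L:super}
Let $A\subset D$ be the closure of the support of a stationary varifold of codimension $m$ in the open ball, or a minimal hull, or (for $m=1$) the closure of $\{U<c\}$ for a least gradient function $U$. A function that is constant on $A$, and equal to a larger constant off $A$, is a supersolution in the open ball.
\end{lemma}

\begin{proof}
Off $A$ the function is locally constant and there is nothing to prove. Let $\phi|_A$ have a local maximum at a point $x$ of the open ball. It is enough to find, for every such $\phi$, a plane $T$ with $\tr_T\nabla^2\phi(x)\le0$. Indeed, this statement for $e^{k\phi}$ gives planes with $\tr_T\nabla^2\phi+k|P_T\nabla\phi|^2\le0$. As $k\to\infty$ they accumulate at a plane orthogonal to $\nabla\phi(x)$.

Suppose there is no such plane. After subtracting $|y-x|^4$ from $\phi$, we can find a small closed ball $\Omega$ about $x$ and a number $\delta>0$ such that all the traces $\tr_T\nabla^2\phi$ are positive on $\Omega$, and $\phi<\phi(x)-2\delta$ on $A\cap\partial\Omega$.

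For a varifold, consider the field $(\phi-\phi(x)+\delta)_+^2\nabla\phi$ on $\Omega$. It can be cut off near $\partial\Omega$ without being changed near $A$. Its tangential divergence is nonnegative on $A$ and positive near $x$. This contradicts stationarity.

For a hull $A=\widehat K$, let $O$ be the set of interior points of $\Omega$ at which $\phi>\phi(x)-\delta$. A compact minimal submanifold with boundary in $A\setminus O$ lies in $A$. It cannot meet $O$, for $\phi$ would then have an interior local maximum on it at a point where $\phi$ is strictly subharmonic. So $A\setminus O$ contains $K$ and has the defining property of the hull. This is a contradiction, because $x\in O$.

In the last case, suppose first that $x$ is in the support of the perimeter measure of $\{U<c\}$. That support lies in $A$, and the result for varifolds applies. Otherwise the open set $\{U<c\}$ has full measure near $x$. Then $x$ is an interior point of $A$, and $\nabla^2\phi(x)\le0$.
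\end{proof}

\begin{lemma}\label{L:sub}
The upper semicontinuous envelope $U^*$ of the hull function is a subsolution in the open ball, and $U^*\le f$ on $S$.
\end{lemma}

\begin{proof}
By definition, $U=f$ on $S$, and $U\le\sup_{\partial\Sigma}U$ on every compact minimal submanifold $\Sigma\subset D$ of codimension $m$. A flat disc through $x$ and orthogonal to $x$ meets $S$ at distance $\sqrt{N-|x|^2}$ from $x$. This gives $U^*\le f$ on $S$.

Let $U^*-\phi$ have a local maximum, equal to $0$, at an interior point $x$. Suppose first that $p=\nabla\phi(x)\ne0$, and that $\tr_T\nabla^2\phi(x)<0$ for some plane $T\perp p$. By the Cauchy--Kovalevskaya theorem there is a minimal graph
$$y\mapsto x+y+a(y)\,p/|p|$$
over a small disc in $T$, with $a(0)=0$, $\nabla a(0)=0$, and any prescribed trace-free $\nabla^2a(0)$. The Hessian of $\phi$ along the graph at $0$ is $\nabla^2\phi(x)|_T+|p|\nabla^2a(0)$. We choose $\nabla^2a(0)$ to make this a negative multiple of the identity. Then, for some $\delta>0$, we have $\phi\le\phi(x)-2\delta$ on the boundary of a small piece of the graph.

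Take $x_k\to x$ with $U(x_k)\to U^*(x)$, and translate this piece by $x_k-x$. For large $k$ we get $U(x_k)\le\phi(x)-\delta$, a contradiction. Hence $F(p,\nabla^2\phi(x))\ge0$.

If $p=0$ we use a device of Barles and Georgelin \cite{BG}. Make the maximum strict, and let $(x_k,y_k)\to(x,x)$ be local maximum points of $U^*(x')-\phi(y')-k|x'-y'|^4$. If $x_k=y_k$, then $\nabla^2\phi(y_k)\ge0$. If not, then $\nabla\phi(y_k)\ne0$, and the first case applies to the test function $\phi(\cdot-x_k+y_k)$ at $x_k$. Either way $F^*(\nabla\phi(y_k),\nabla^2\phi(y_k))\ge0$, and we let $k\to\infty$.
\end{proof}

\subsection{Cylinder functions}

\begin{lemma}\label{L:cyl}
Let $E\neq0$ be a Euclidean space and $g\in\BUC(E)$. There is a function $w$ on $E\times[0,\infty)$ such that
$$\M^Z_t(g\circ P_E)(x)=w(P_Ex,t)$$
for every Euclidean space $Z\supset E$ with $\dim Z\ge\dim E+m$.
\end{lemma}

\begin{proof}
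By translation invariance the solution has this form for each $Z$. We show that the condition for $w\circ P_E$ to be a solution does not depend on $Z$.

Let $(a,p,X)$ be a parabolic superjet of $w\circ P_E$, and write $X$ in blocks according to $Z=E\oplus E^\perp$. Then $p\in E$ and $X_{22}\ge0$. For $\delta>0$ put
$$X_\delta=X_{11}-X_{12}(X_{22}+\delta I)^{-1}X_{21}.$$
Restricting to the graph of $-(X_{22}+\delta I)^{-1}X_{21}$ shows that $(a,p,X_\delta)$ is a superjet of $w$. Moreover $X_\delta\oplus0\le X+\delta I$. Subjets are treated in the same way. Since $F$ and $F^*$ are monotone and Lipschitz in the matrix, the viscosity inequalities need be checked only for the jets $(a,p,X\oplus0)$ that come from $w$.

For these jets $\tr_T(X\oplus0)=\tr X-\tr_{T^\perp}(X\oplus0)$. Fix subspaces $E\oplus\R\subset E\oplus\R^m$ of $Z$. An isometry fixing $E$ carries any unit vector $e$ into $E\oplus\R$. An isometry fixing $E\oplus\R$ then carries any $m$-dimensional space containing $e$ into $E\oplus\R^m$. Hence $F(p,X\oplus0)$ and $F^*(p,X\oplus0)$ have the same values in $Z$ as in $E\oplus\R^m$. The lemma follows from uniqueness of solutions.
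\end{proof}

\end{document}
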